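# Self-Auditing LLM-as-a-Judge: Optimal Externally Valid Intervals under Overlap Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

Human ratings of a generative AI system rarely come from the population in which it is deployed. Doubly-robust estimators correct for this using LLM persona ratings and learned weights. Their coverage guarantee requires a product of two model errors to be small, which ordinary rating data cannot confirm. We show that repeated ratings of matched units remove the need for this condition. Given only a bound on the density ratio, our interval for the target mean has finite-sample coverage for every persona and every rating function. Its length is optimal up to constants under a general convex moment bound. With $B$ human ratings and density ratio at most $\Gamma$, the length is of order $\sqrt{\Gamma/B}$ plus the persona error that survives matching. That error vanishes for every distribution as the matching is refined, which costs only unlabeled data. With one rating per unit, the optimal length does not shrink at all. An integral test determines exactly which overlap bounds permit root-$B$ length. A second-moment bound just fails it: the optimal length is then $\sqrt{\log B/B}$ for sequential designs and $\log B/\sqrt B$ for designs fixed in advance.

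## 1 Introduction

Prediction-powered inference makes an attractive promise: a good LLM judge shortens a confidence interval, and a bad one cannot invalidate it (Angelopoulos et al., 2023). The promise relies on labels that represent the population of interest, or on known weights. Evaluations of generative AI (GenAI) systems often have neither, because both raters and content change between the lab and deployment.

Guerdan et al. (2025) call this *evaluation sampling bias*. They combine a reweighting model with a regression on text embeddings and *persona ratings*, which an LLM produces while imitating a specified rater. Their interval is asymptotically valid if the product of the two models' errors is $o(B^{-1/2})$. The condition matters in practice. Their nominal 95% interval has average coverage 86% in the DICES experiment, and coverage falls as personas worsen. An evaluator without target labels cannot be sure that this has not happened. The condition can sometimes be refuted, but no test of it is consistent against all alternatives (Robins & Ritov, 1997; Liu et al., 2024).

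Can the original promise be kept under unknown sampling bias? We show that it can, by using a feature of GenAI evaluation that most observational studies lack: **the same unit can be rated again**. Repetition separates disagreement among raters from error in the persona. Our contributions are as follows.

- **We construct an interval that needs no accurate model.** It matches target units to source units, then spends part of the budget bounding the bias that matching leaves. Coverage holds in finite samples, with no smoothness or rate condition.
- **We determine the optimal length.** One formula covers general convex overlap bounds and three classes of design. The lower bounds allow unlimited unlabeled data (Theorem 3.1).
- **We characterize when root-$B$ inference is possible.** When an integral test holds, sufficiently fine matching gives root-$B$ length at every distribution, without learning the rating function (Corollaries 4.1 and 4.2).
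- **We show that only one side of double robustness can be certified.** A good persona guarantees a short valid interval. Correct weights do not.

## 2 Preliminaries

**Probabilistic Framework.** A *unit* $W=(X,V)$ consists of a rater profile and a piece of content. It takes values in an uncountable standard Borel space. Its law is $P$ in the source population and $Q$ in the target, with density ratio $\omega=dQ/dP$. A human rating $Y\in[0,1]$ has conditional mean $\mu(w)$. The estimand is $\theta=\mathbb E_Q[\mu(W)]$.

**Assumption 1 (Repeatable ratings).** The law of $Y$ given $W$ is the same in both populations. Each rating request at a source unit returns an independent draw from this law.

*Example.* To repeat a safety rating, show the same conversation to a new rater with the same profile. If that rater opts out, invite another. Under the ignorability and positivity assumptions of Guerdan et al., the first completed rating has the required law. This handles selection bias without a completion model. The budget counts completed ratings.

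**Evaluation Sampling Bias.** We assume a bound on the size of the shift and nothing about its form.

**Assumption 2 (Overlap).** $\mathbb E_P\,\varphi(|\omega-1|)\le1$ for a known function $\varphi$.

Here $\varphi:[0,\infty)\to[0,\infty]$ is convex, lower semicontinuous and finite at some positive point, with $\varphi(0)=0$, $\varphi(t)/t\to\infty$ and $\varphi(4)\ge1$. The last condition is a normalization. Since $\mathbb E_P|\omega-1|\le2$, any true bound remains true with $(\varphi(t)+t/2)/2$ in place of $\varphi$.

Errors are measured in the dual Orlicz norm:
$$\psi(s)=\sup_{t\ge0}\{st-\varphi(t)\},\qquad \|Z\|_\psi=\inf\{\lambda>0:\mathbb E\,\psi(|Z|/\lambda)\le1\},\qquad \Delta=\|1\|_\psi .$$
For $\varphi(t)=t^q$, this is a multiple of the $L^{q/(q-1)}$ norm. We always have $\Delta\le4$.

**Personas and Strata.** The evaluator fixes two objects in advance, and neither is assumed to be accurate.

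- A possibly random prediction $F(w)\in[0,1]$ with mean $f(w)$, such as a persona rating. Each call uses fresh randomness.
- A map $S$ from units to $K$ strata, obtained for instance by binning profiles and embeddings. We allow $K=1$, and also $K\gg B$.

Write
$$r=\mu-f,\qquad \bar r=\mathbb E_P[r\mid S],\qquad \varepsilon=\|r-\bar r\|_\psi ,$$
with the norm taken under $P$. Thus $\varepsilon$ is the persona error that varies within strata. It excludes rater noise and any bias that is constant on a stratum.

**Estimation Goal.** An *instance* is a choice of $P$, $Q$ and rating law satisfying Assumptions 1 and 2. A procedure may randomize, call $F$, and draw unlabeled units from $P$ and $Q$, provided it halts almost surely. It may request at most $B$ ratings, all at source units it has drawn. It returns an interval $I$, and it is *honest* if $\mathbb P(\theta\in I)\ge1-\delta$ at every instance.

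We compare three classes of design:

- **one:** no unit is rated twice;
- **fix:** all rating requests are chosen before any human rating is seen;
- **seq:** requests may depend on everything seen so far.

An instance is *regular* if $P$ is nonatomic, $Y$ is binary with $\mu\in[\frac14,\frac34]$, $\omega\ge\frac12$, and $\mathbb E_P\varphi(2|\omega-1|)\le1$. The last two conditions hold when $Q=P$. Regularity is used only in lower bounds.

## 3 Methodology

### 3.1 Baseline Approaches and Their Limitations

**One Rating per Unit.** Suppose a persona predicts $\frac12$ for a binary rating. The truth could be $\frac12$ everywhere, or $\frac12\pm a$ with a sign that varies erratically across units. Single ratings cannot distinguish these cases. If the target favors one sign, their target means differ by order $a$.

**Equal Replication.** The product of two residuals at one unit is unbiased for $r(W)^2$. Rating every unit twice therefore bounds $\|r\|_{L^2}$, but only to precision $B^{-1/4}$. No bounded amount of replication improves this order (Proposition 3.2).

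### 3.2 Audited Matching

A *match* for $w$ is the first fresh draw from $P$ that falls in the stratum of $w$. Draw $n$ target units $W_i^t$, a match $W_i^s$ for each, and one rating $Y_i$ of each match. The bias-corrected matching estimator (cf. Abadie & Imbens, 2011) is
$$\hat\theta=\frac1n\sum_{i=1}^n\{F(W_i^t)+Y_i-F(W_i^s)\}. \tag{1}$$
Its bias satisfies
$$\theta-\mathbb E\hat\theta=\mathbb E_Q[r-\bar r]=\mathbb E_P[(\omega-1)(r-\bar r)]. \tag{2}$$

When $K\gg B$, we cannot estimate $\bar r$, but we can cancel it. Draw $W\sim P$ and a match $W'$. One *observation* of this pair uses a new rating of each unit:
$$D=\tfrac12\{Y-F(W)-Y'+F(W')\}\in[-1,1].$$
Given the pair, observations are i.i.d. with mean $d=\{r(W)-r(W')\}/2$. The bias (2) is at most $4\|d\|_\psi$ in absolute value. It remains to find an upper confidence bound on $\|d\|_\psi$, which we call an *audit*.

Large, rare discrepancies call for many pairs with few observations each. Small, common ones call for the reverse. The audit uses all scales together. Let $\psi(s_0)=\frac12$, and set
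$$\psi_j=\psi(2^{j+1}s_0),\qquad a_j(\lambda)=2^js_0\lambda .$$
The *levels* of $\lambda$ are the integers $j\ge0$ with $a_j(\lambda)<1$.

> **Algorithm 1: Sequential audit** (budget of $b$ observations, error probability $\eta$)
>
> Set $\kappa=4\log(2/\eta)$. Make two independent runs with $\lfloor b/2\rfloor$ observations each, and return the smaller output $U$.
>
> A run goes through stages $\lambda=\Delta/2,\Delta/4,\dots$ as follows.
> 1. For each level $j$ of $\lambda$, take $\lceil\kappa\psi_j\rceil$ fresh pairs, one at a time.
> 2. Observe the current pair in batches of $\lceil64/a_j(\lambda)^2\rceil$. Continue until its running mean has absolute value at most $3a_j(\lambda)/4$. The pair is then *cleared*.
> 3. The stage is complete when all its pairs are cleared.
>
> When its budget ends, the run outputs the last completed $\lambda$, or $\Delta$ if there is none.

> **Algorithm 2: Audited matching**
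>
> 1. Compute (1) with $n=\lfloor B/2\rfloor$.
> 2. Compute $U$ with $b=\lfloor B/4\rfloor$ and $\eta=\delta/2$. Use Algorithm 1 for design seq, the audit of Appendix B.2 for design fix, and $U=\Delta$ for design one.
> 3. Return $\hat\theta\pm\big(3\sqrt{\log(4/\delta)/(2n)}+4U\big)$.

Each class of design has a largest error profile that it cannot detect. For $u\in(0,1]$, define
$$\rho^{\rm one}_B(u)=1,\qquad \rho^{\rm fix}_B(u)=\min\Big\{1,\sqrt{\tfrac{\log(e/u)}{Bu}}\Big\},\qquad \rho^{\rm seq}_B(u)=\min\Big\{1,\tfrac1{\sqrt{Bu}}\Big\}.$$
Informally, errors of size $\rho_B(u)$ can hide on a fraction $u$ of the units, for all $u$ at once. Taking $u$ uniform on $(0,1]$, put
$$R_\star(B)=B^{-1/2}+\|\rho_B^\star\|_\psi,\qquad \star\in\{{\rm one},{\rm fix},{\rm seq}\}.$$

**Theorem 3.1.** *Let $B\ge8$ and $\delta\in(0,\frac14]$. There are an absolute constant $c>0$ and a constant $C_\delta$ depending only on $\delta$ such that the following hold for every $\varphi$, $F$, $S$ and design $\star$.*

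*(a) Algorithm 2 is honest, and at every instance*
$$\mathbb E|I|\le C_\delta\{R_\star(B)+\varepsilon\}.$$

*(b) Every honest procedure of design $\star$ has $\mathbb E|I|\ge cR_\star(B)$ at every regular instance.*

*(c) Suppose $f\in[\frac14,\frac34]$, and let $0\le\varepsilon_0\le\Delta$. Every honest procedure of design $\star$ has*
$$\mathbb E|I|\ge c\{R_\star(B)+\varepsilon_0\}$$
*at some instance with $Q=P$ and $\varepsilon\le\varepsilon_0$.*

Algorithm 2 does not know $\varepsilon$, so it is minimax at all levels of persona quality simultaneously. The constants do not depend on the number of strata or on the overlap bound.

Heavy replication of some units is necessary.

**Proposition 3.2.** *If an honest procedure rates no unit more than $m$ times, even adaptively, then at every regular instance*
$$\mathbb E|I|\ge c\,\Delta\,\{1+(m-1)B\}^{-1/4}.$$

**Estimation Details.** Matching a source unit takes at most $K$ draws on average. Matching a target unit takes $\sum_sQ(S=s)/P(S=s)$ draws on average. So when $\omega\le\Gamma$, Algorithm 2 uses $O(\Gamma KB)$ unlabeled units in expectation. A truncated version uses $O(KB^2)$ for every $\varphi$ (Remark B.2).

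## 4 Implications

Table 1 evaluates the rate for standard overlap bounds. Appendix D proves the claims in this section.

**Table 1:** Order of $R_\star(B)$, with entries capped at 1. Constants in the last three rows depend on $q$.

| Overlap bound | One rating per unit | Fixed design | Sequential design |
|---|---|---|---|
| $\omega\le\Gamma$, with $\Gamma\ge2$ | $1$ | $\sqrt{\Gamma\log\Gamma/B}$ | $\sqrt{\Gamma/B}$ |
| $\lVert\omega-1\rVert_q\le1$, $q>2$ | $1$ | $B^{-1/2}$ | $B^{-1/2}$ |
| $\lVert\omega-1\rVert_2\le1$ | $1$ | $\log B/\sqrt B$ | $\sqrt{\log B/B}$ |
| $\lVert\omega-1\rVert_q\le1$, $1<q<2$ | $1$ | $(\log B/B)^{1-1/q}$ | $B^{-(1-1/q)}$ |

**Finding 1: Unlabeled data can replace model accuracy.**

**Corollary 4.1.** *Let $S_1,S_2,\dots$ be nested finite partitions that generate the Borel sets. Let $I_k$ be the output of Algorithm 2 with strata $S_k$ and any predictor. Every $I_k$ is honest, and for every $B\ge8$ and every instance,*
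$$\limsup_{k\to\infty}\mathbb E|I_k|\le C_\delta R_\star(B).$$

By Theorem 3.1(b), this length is optimal at each regular instance, even against honest procedures tailored to that instance.

How fine the strata must be depends on the instance, and this is where personas and embeddings help. Suppose $\mu$ is an $L$-Lipschitz function of a deterministic persona score in $[0,1]$. The score may be badly biased, or even negatively correlated with human ratings. A constant $F$ and $\lceil\sqrt B\rceil$ equal bins of the score give $\varepsilon\le4L/\sqrt B$. For an embedding in $[0,1]^\ell$ with the sup norm, $\lceil\sqrt B\rceil^\ell$ bins do the same. Dimension affects only the unlabeled cost. The evaluator need not know $L$, and coverage survives if the Lipschitz property is false.

**Finding 2: Root-$B$ inference has an exact threshold.**

**Corollary 4.2.** *$R_{\rm seq}(B)=O(B^{-1/2})$ if and only if*
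$$\int_4^\infty\frac{t}{\varphi(t)}\,dt<\infty .$$

If $\varphi(t)$ grows like $t^2\log^\gamma t$, the condition is $\gamma>1$. A second moment of $\omega$ makes the usual asymptotic variance finite, but it is not quite enough for an honest root-$B$ interval.

**Finding 3: The two sides of double robustness are not symmetric.** If $\varepsilon=0$, Algorithm 2 has length $O(R_\star(B))$ under every admissible shift. In contrast, Theorem 3.1(c) with $\varepsilon_0=\Delta$ forces length of order at least $\Delta$ at some instance with no shift. There the constant weight is exactly right, but the procedure cannot establish it.

The audit also applies directly to the estimator of Guerdan et al. If its weights are assumed to have $L^2$ error at most $\sigma$, its bias is at most $\sigma\|r\|_{L^2}$, where $F$ is its fitted regression. Run Algorithm 1 on single units, with observations $Y-F(W)$ and $\psi(s)=s^2$. By Theorem B.1, $\sigma U$ is an upper confidence bound on the absolute bias. Its expectation is $O(\sigma\|r\|_{L^2}+\sigma\sqrt{\log b/b})$.

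## 5 Related Work

**Inference with Unverified Models.** The failure of single ratings is an instance of the phenomenon identified by Robins & Ritov (1997), and we do not claim it as new. Liu et al. (2024) develop tests that can falsify the product-rate condition. Structure-agnostic theory gives optimal estimation rates under assumed error bounds (Balakrishnan et al., 2023; Gu et al., 2026). Armstrong & Kolesár (2021) obtain optimal finite-sample intervals given a smoothness bound. To our knowledge, no earlier interval for this estimand combines uniform coverage under overlap alone with root-$B$ length.

**Bias from Representations.** Identity (2) is a form of the omitted-variable-bias formula of Chernozhukov et al. (2021). Lin et al. (2026) apply that formula to text under distribution shift, using sensitivity parameters. Thams & Lundborg (2026) give estimable lower bounds on what an embedding omits. Coverage requires an upper bound, which repeated matched pairs provide.

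**Replication and Allocation.** Separating lack of fit from noise by replication goes back to Fisher (1922). Repeated observations permit adaptive confidence sets in matrix completion (Carpentier et al., 2018) and stronger distribution-free prediction guarantees (Lee et al., 2023).

Spreading effort over dyadic scales is Levin's work-investment strategy (see Goldreich, 2014). Jamieson et al. (2016) and Lee & Valiant (2021) study adaptive sampling from mixtures of coins separated by a gap, including the advantage of adaptivity. Our problem has no gap. Sharp rates require showing that errors at all scales can hide simultaneously (Lemmas C.2 and C.3). The reduction from intervals to testing follows Low (1997), and perturbing weights and regression together follows Robins et al. (2009).

## 6 Conclusion

Repeated ratings let an evaluator bound from data the bias that doubly-robust intervals assume to be negligible. Theorem 3.1 gives the cost in human ratings, up to constants.

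Several limitations remain. We assume no concept drift and independent repeats. Some overlap bound is unavoidable, as Table 1 shows with $\Gamma=B$. Fine strata can require very large unlabeled samples. By Proposition 3.2, root-$B$ length under a fixed overlap bound requires being able to rate some unit order $B$ times. Our constants are large, and we report no experiments.

---

Appendix A collects facts about the norm. Appendix B proves the upper bound, Appendix C the lower bounds, and Appendix D the results of Section 4. Throughout, $C$ denotes an absolute constant that may change between uses.

## A Properties of the Dual Norm

The function $\psi$ is finite, continuous, convex, nondecreasing and unbounded, with $\psi(0)=0$. Hence $\psi(ts)\ge t\psi(s)$ for $t\ge1$. For bounded nonzero $Z$, we have $\mathbb E\psi(|Z|/\|Z\|_\psi)=1$. By Jensen's inequality, conditional expectation does not increase the norm. Since $\varphi(t)\ge t/4$ for $t\ge4$, we have $\psi(\frac14)\le1$, so $\Delta\le4$.

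**Lemma A.1.** *Let $Z$ be bounded, with $\lambda=\|Z\|_\psi>0$.*

*(i) If $\mathbb E\varphi(|G|)\le1$, then $\mathbb E|GZ|\le2\lambda$.*

*(ii) There is $h=h(|Z|)\ge0$ with $\mathbb E\varphi(h)\le1$, $\mathbb Eh\le4$ and $\mathbb E[h|Z|]=\lambda$.*

*Proof.* For (i), integrate $|GZ|/\lambda\le\varphi(|G|)+\psi(|Z|/\lambda)$.

For (ii), let $h_0=\psi'(|Z|/\lambda)$, using the right derivative. Equality in Young's inequality gives $\mathbb E[h_0|Z|]=\lambda(1+A)$, where $A=\mathbb E\varphi(h_0)<\infty$. Take $h=h_0/(1+A)$. Then $\varphi(\mathbb Eh)\le\mathbb E\varphi(h)\le A/(1+A)<1\le\varphi(4)$. ∎

**Lemma A.2.** *Fix $\lambda>0$, write $a_j=a_j(\lambda)$, and let sums run over the levels of $\lambda$. For $x\in[0,1]$ and $\lambda'\ge\lambda$,*
$$\psi(x/\lambda')\le\tfrac12+\sum_j\psi(2a_j/\lambda')\mathbf 1\{x>a_j\}, \tag{3}$$
$$\sum_j\psi(2a_j/\lambda')\mathbf 1\{x>a_j/2\}\le2\psi(4x/\lambda'). \tag{4}$$
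*If $|Z|\le1$ and $\lambda\ge4\|Z\|_\psi$, then*
$$\sum_j\psi_j\,\mathbb P(|Z|>a_j/2)\le8\|Z\|_\psi/\lambda. \tag{5}$$

*Proof.* If $x\le a_0$, the left side of (3) is at most $\psi(s_0)=\frac12$. Otherwise $a_j<x\le2a_j$ for some level $j$, and that term suffices. In (4), the weights at least double with $j$, and the last term present is at most $\psi(4x/\lambda')$. For (5), take $\lambda'=\lambda$ in (4), note that $\psi(2a_j/\lambda)=\psi_j$, and use convexity. ∎

We will also use $\psi_j\ge2^j$, and $\lceil\kappa\psi_j\rceil\le2\kappa\psi_j$ for $\kappa\ge1$.

## B Proof of the Upper Bound

The audits use only that pairs are i.i.d. and that each yields conditionally i.i.d. observations in $[-1,1]$ with mean $d$. By Hoeffding's inequality, an average of $m$ observations deviates from $d$ by at least $a/4$ in a given direction with probability at most $e^{-ma^2/32}$.

**Theorem B.1.** *Let $b\ge2$, $\eta\in(0,\frac14]$ and $\star\in\{{\rm fix},{\rm seq}\}$. The audit of design $\star$ uses at most $b$ observations and satisfies*
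$$\mathbb P(U<\|d\|_\psi)\le\eta,\qquad \mathbb EU\le C\log(1/\eta)\,\big(\|d\|_\psi+\|\rho_b^\star\|_\psi\big).$$

### B.1 The Sequential Audit

Generate all pairs and their infinite observation sequences in advance. Hoeffding's inequality gives two facts about a pair at level $j$.

- If $|d|>a_j$, the probability that it is ever cleared is at most $\sum_{k\ge1}e^{-2k}<\frac12$.
- If $|d|\le a_j/2$, it remains uncleared after $k$ batches with probability at most $2e^{-2k}$. Clearing it therefore takes at most $90/a_j^2$ observations in expectation.

**Coverage.** We may assume $0<\|d\|_\psi\le\Delta$. A run outputs less than $\|d\|_\psi$ only if it completes the first stage with $\lambda<\|d\|_\psi$. At that stage, (3) gives $\sum_j\psi_j\mathbb P(|d|>a_j)>\frac12$. The probability of completing it is at most
$$\prod_j\big(1-\tfrac12\mathbb P(|d|>a_j)\big)^{\kappa\psi_j}\le e^{-\kappa/4}=\eta/2 .$$
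A union bound covers both runs.

**Length.** Let $b'=\lfloor b/2\rfloor$ and $A=\|d\|_\psi+\|\rho^{\rm seq}_{b'}\|_\psi$. At a stage $\lambda\ge16A$, applying (5) to $\rho^{\rm seq}_{b'}$ gives
$$\sum_j\psi_j\min\{1,4/(b'a_j^2)\}\le8A/\lambda\le\tfrac12 .$$
Since $\psi_j\ge1$, none of these minima equals 1. Hence
$$\sum_j\psi_j/a_j^2\le2b'A/\lambda. \tag{6}$$

Fix $t\ge16A$ and consider all stages $\lambda\ge t$. Their values of $1/\lambda$ sum to at most $2/t$. By (5), the probability that any of their pairs has $|d|>a_j/2$ is at most $32\kappa A/t$. By (6), clearing all their other pairs takes at most $720\kappa b'A/t$ observations in expectation.

By Markov's inequality, the run completes all these stages except with probability at most $752\kappa A/t$. If it does, its output is below $2t$. The probability bound is trivial for $t<16A$. Independence of the two runs therefore gives
$$\mathbb P(U\ge2t)\le\min\{1,(752\kappa A/t)^2\}\qquad\text{for all }t>0 .$$
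Integrating yields $\mathbb EU\le C\kappa A$. Finally, $\rho^{\rm seq}_{b'}\le\sqrt3\,\rho^{\rm seq}_b$. ∎

### B.2 The Fixed Audit

Let $\kappa=32\log(1/\eta)$, $\lambda_0=256\kappa\|\rho^{\rm fix}_b\|_\psi$ and $a_j=a_j(\lambda_0)$. At each level of $\lambda_0$, take $\lceil\kappa\psi_j\rceil$ pairs and observe each
$$m_j=\lceil32a_j^{-2}\log(2\psi_j^2)\rceil\le64a_j^{-2}\log(e\psi_j)$$
times. Flag a pair if its average exceeds $3a_j/4$ in absolute value, and let $\hat p_j$ be the fraction flagged. Return
$$U=\min\{\lambda\ge\lambda_0:T(\lambda)\le\tfrac18\},\qquad T(\lambda)=\sum_j\psi(2a_j/\lambda)\,\hat p_j .$$
A pair is flagged with probability at least $\frac12$ if $|d|>a_j$, and at most $\psi_j^{-2}$ if $|d|\le a_j/2$.

**Budget.** Let $u_j$ be the measure of $\{u:\rho_b^{\rm fix}(u)>a_j/2\}$. By (5), $\sum_j\psi_ju_j\le1/(32\kappa)$, so $0<u_j<1/\psi_j\le1$. The profile is continuous and nonincreasing, so $\rho^{\rm fix}_b(u_j)=a_j/2$. That is,
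$$u_j=\frac{4\log(e/u_j)}{ba_j^2}\ge\frac{4\log(e\psi_j)}{ba_j^2}\ge\frac{m_j}{16b}.$$
The total number of observations is at most $32\kappa b\sum_j\psi_ju_j\le b$.

**Coverage.** We may assume $\lambda_*=\|d\|_\psi>\lambda_0$. By (3), $\mathbb ET(\lambda_*)\ge\frac14$. Also, $T(\lambda_*)$ is a sum over pairs of independent terms in $[0,1/\kappa]$. The multiplicative Chernoff bound gives
$$\mathbb P(U<\lambda_*)\le\mathbb P\big(T(\lambda_*)\le\tfrac18\big)\le e^{-\kappa/32}=\eta .$$

**Length.** Let $\lambda_1=\max\{\lambda_0,4\|d\|_\psi\}$. By (4), $\mathbb ET(\lambda_1)\le2+\sum_j\psi_j^{-1}\le4$. Since $T(t\lambda_1)\le T(\lambda_1)/t$ for $t\ge1$, we have $U\le\lambda_1\{1+8T(\lambda_1)\}$. Thus $\mathbb EU\le33\lambda_1$. ∎

### B.3 Proof of Theorem 3.1(a)

Both units of a pair have law $P$, and they share a stratum. Therefore
$$2d=(r-\bar r)(W)-(r-\bar r)(W'),\qquad \mathbb E[2d\mid W]=(r-\bar r)(W).$$
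The triangle and Jensen inequalities give $\varepsilon/2\le\|d\|_\psi\le\varepsilon$. By (2) and Lemma A.1(i),
$$|\theta-\mathbb E\hat\theta|\le2\varepsilon\le4\|d\|_\psi .$$

The terms of (1) are i.i.d. in $[-1,2]$. Hoeffding's inequality gives $|\hat\theta-\mathbb E\hat\theta|\le3\sqrt{\log(4/\delta)/(2n)}$ with probability at least $1-\delta/2$.

For designs fix and seq, coverage and length now follow from Theorem B.1 and $\rho_b^\star\le\sqrt{B/b}\,\rho_B^\star$. For design one, they follow from $\|d\|_\psi\le\Delta$. At most $n+2b\le B$ ratings are used. ∎

**Remark B.2 (Truncated matching).** Abandon the search for a target match after $KB$ draws, and use $F(W_i^t)$ alone as that term of (1). Let $v(w)\in[0,1]$ be the probability of abandoning at $w$. Since $x(1-x)^{KB}\le1/(KB)$ on $[0,1]$, we have $\mathbb E_Pv\le1/B$. Convexity gives $\mathbb E_P\psi(v/\lambda)\le\psi(1/\lambda)/B$, so $\|v\|_\psi\le\|\rho_B^{\rm seq}\|_\psi$. The extra bias is at most $\mathbb E_Qv\le1/B+2\|\rho_B^{\rm seq}\|_\psi$. Adding this to the half-width preserves part (a).

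## C Proof of the Lower Bounds

Fix an honest procedure and a regular instance with target mean $\theta$. Let $\nu$ be a symmetric law with finite support in $[-\frac1{40},\frac1{40}]$ and rational probabilities, and let $Z\sim\nu$.

Define an experiment $\mathbb M_\nu$ as follows. Units are drawn from $P$ and $Q$ as usual. Each source unit $i$ receives an independent hidden offset $Z_i\sim\nu$, and its ratings are Bernoulli$(\mu(W_i)+Z_i)$. Write $\mathbb M_0$ for the original instance.

For a rating $Y$ of unit $i$, put
$$\xi=\frac{Y-\mu(W_i)}{\mu(W_i)\{1-\mu(W_i)\}}.$$
Then $|\xi|\le4$. Under $\mathbb M_0$, given the past, $\xi$ has mean zero and variance at most $16/3$. The procedure's own choices cancel from likelihood ratios, so for its transcript
$$\frac{d\mathbb M_\nu}{d\mathbb M_0}=\prod_i\Lambda_i,\qquad \Lambda_i=\sum_z\nu(z)L_i(z),\qquad L_i(z)=\prod_{\text{ratings of }i}(1+z\xi). \tag{7}$$
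This ratio is at most $1.1^B$ at every step. The procedure therefore halts almost surely under $\mathbb M_\nu$ too.

### C.1 Hidden Offsets Force Long Intervals

**Lemma C.1.** *$\mathbb M_\nu\big(|I|\ge\|Z\|_\psi/8\big)\ge\frac12$. Hence, if ${\rm TV}(\mathbb M_\nu,\mathbb M_0)\le\frac14$, then $\mathbb E|I|\ge\|Z\|_\psi/32$ at the original instance.*

*Proof.* Assume $\|Z\|_\psi>0$. Let $g$ satisfy
$$\mathbb Eg(Z)=0,\qquad g\ge-\tfrac12,\qquad \mathbb E\varphi(2|g(Z)|)\le1. \tag{8}$$
Split the space into $M$ cells of $P$-mass $1/M$, where each $M\nu(z)$ is an integer. Assign offsets to cells uniformly at random, with exactly $M\nu(z)$ cells receiving $z$. Let $\zeta(w)$ be the offset of the cell containing $w$. Define
$$\mu_\zeta=\mu+\zeta,\qquad \omega_\zeta=\omega+g(\zeta).$$
By regularity, (8) and convexity of $\varphi$, each $\zeta$ gives an instance. We take two limits as $M\to\infty$.

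*The law of the interval.* Fix $N$. Consider the first $N$ source draws with their offsets, and the first $N$ target draws. Averaged over $\zeta$, their density with respect to $P^{2N}$ and counting measure is
$$\mathbb E_\zeta\Big[\prod_i\mathbf 1\{\zeta(w_i)=z_i\}\prod_l\{\omega(w'_l)+g(\zeta(w'_l))\}\Big].$$
It is bounded by the integrable envelope $\prod_l\{\omega(w'_l)+\max|g|\}$.

If the $2N$ points lie in distinct cells, their offsets are sampled without replacement. The density then differs from $\prod_i\nu(z_i)\prod_l\omega(w'_l)$ by $o(1)$ times the envelope, uniformly. The remaining tuples have $P^{2N}$-measure at most $2N^2/M$. So the joint law converges in total variation to its law under $\mathbb M_\nu$.

The first $N$ steps of the procedure are generated from these variables by the same kernel in both experiments. Under $\mathbb M_\nu$, the probability of needing more steps tends to zero with $N$. Hence the law of $I$, averaged over $\zeta$, converges in total variation to its law under $\mathbb M_\nu$.

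*The target mean.* We have
$$\theta_\zeta=\theta+\mathbb E[Zg(Z)]+\int\zeta\,dQ+\int\mu\,g(\zeta)\,dP .$$
Each integral is a sum over cells of bounded, centered, nonpositively correlated variables. The coefficients are nonnegative and sum to at most 1. Their maximum tends to zero, using $Q\ll P$ for the first integral. So both integrals tend to zero in probability.

*Choice of $g$.* Take $h$ from Lemma A.1(ii), and set
$$g(z)=\tfrac14\big(h(|z|)\mathbf 1\{z>0\}-\mathbb E[h\mathbf 1\{Z>0\}]\big).$$
Symmetry gives $g\ge-\mathbb Eh/8\ge-\frac12$. Also $2|g|\le(h+\mathbb Eh)/2$, so (8) holds by convexity. Moreover, $\mathbb E[Zg(Z)]=\|Z\|_\psi/8$.

Honesty and the two limits imply
$$\mathbb M_\nu\big(\sup I\ge\theta+\|Z\|_\psi/16\big)\ge1-\delta .$$
Using $g(-z)$ instead gives $\mathbb M_\nu(\inf I\le\theta-\|Z\|_\psi/16)\ge1-\delta$. Both events occur with probability at least $1-2\delta\ge\frac12$. ∎

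### C.2 Sequential Designs

In the next two lemmas, $c_0\le1/40$ is a sufficiently small absolute constant.

**Lemma C.2.** *There is a law $\nu$ with $\|Z\|_\psi\ge(c_0/64)\|\rho_B^{\rm seq}\|_\psi$ such that ${\rm TV}(\mathbb M_\nu,\mathbb M_0)\le\frac14$ for every sequential design.*

*Proof.* Let $J$ be the least integer with $4^J\ge B$. For $0\le j\le J$, split mass $4^{j-J-1}$ equally between $\pm c_02^{-j}$. Put the remaining mass, which exceeds $\frac12$, at zero. Then
$$\max_z\nu(z)z^2\le c_0^2/B,\qquad \mathbb E|Z|\le c_0/(2\sqrt B). \tag{9}$$

For $t\in(0,1]$, consider the largest $j\le J$ with $2^{-j}\ge t$. Its mass shows that
$$\mathbb P(|Z|\ge c_0t)\ge\tfrac1{64}\min\{1,1/(Bt^2)\}=\tfrac1{64}\mathbb P(\rho_B^{\rm seq}\ge t).$$
Integrating against $d\psi(t/\lambda)$ and using convexity gives the norm bound.

We now work under $\mathbb M_0$. Freeze $L_i(z)$ when it first reaches or exceeds 3, and call the result $\tilde L_i(z)$. Then $\tilde L_i(z)\le3.3$. Put
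$$\tilde\Lambda_i=\sum_z\nu(z)\tilde L_i(z)\ge\tfrac12,\qquad G_i=\sum_z\nu(z)\mathbf 1\{L_i(z)\text{ has been frozen}\}.$$

**Step 1: The frozen likelihood stays near 1.** Each rating multiplies $\prod_i\tilde\Lambda_i$ by $1+\beta\xi$, where $\beta$ is predictable and $|\beta|\le6\mathbb E|Z|\le3c_0/\sqrt B$. The product is thus a martingale of mean 1, and
$$\mathbb E\Big(\prod_i\tilde\Lambda_i-1\Big)^2\le(1+48c_0^2/B)^B-1\le e^{48c_0^2}-1 .$$

**Step 2: At any time, a unit has at most ten offsets with $L_i(z)\in[1.8,3)$.** Consider positive offsets. Let $x=\sum\xi$ and $v=\sum\xi^2$, summing over the unit's ratings so far. Since $|z\xi|\le0.1$,
$$zx-z^2v\le\log L_i(z)\le zx-z^2v/4 .$$
Let $z_*$ be the largest positive offset in the window. Then $\log L_i(z_*)>0$, so $z_*v<4x$. For $0<z\le z_*/8$, it follows that $zx/2\le\log L_i(z)\le zx$.

Such a $z$ lies in the window only if $\log1.8\le zx<2\log3$. These endpoints have ratio below 4, so at most two dyadic offsets qualify. Adding $z_*$, $z_*/2$ and $z_*/4$ gives at most five. The same argument with $-\xi$ handles negative offsets.

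**Step 3: Little mass is frozen.** Let $H(y)=(y-2)_+^2$ and $\Phi=\sum_i\sum_z\nu(z)H(\tilde L_i(z))$. Initially $\Phi=0$, and always $\sum_iG_i\le\Phi$.

A rating of unit $i$ changes only its unfrozen terms with $L_i(z)\in[1.8,3)$, because a smaller ratio stays below 2. Since $H(y+s)\le H(y)+H'(y)s+s^2$, each such term grows by at most $48\nu(z)z^2$ in conditional expectation. Step 2 and (9) give
$$\mathbb E\sum_iG_i\le B\cdot10\cdot48c_0^2/B=480c_0^2 .$$

**Step 4: Combining the bounds.** Dropping the frozen terms shows that $\Lambda_i\ge\tilde\Lambda_i(1-6.6G_i)_+$. Hence
$$\Big(1-\prod_i\Lambda_i\Big)_+\le\Big(1-\prod_i\tilde\Lambda_i\Big)_++6.6\sum_iG_i .$$
By (7), the left side has expectation ${\rm TV}(\mathbb M_\nu,\mathbb M_0)$. Steps 1 and 3 bound it by $Cc_0\le\frac14$. ∎

### C.3 Fixed Designs

**Lemma C.3.** *There is a law $\nu$ with $\|Z\|_\psi\ge(c_0/8)\|\rho_B^{\rm fix}\|_\psi$ such that ${\rm TV}(\mathbb M_\nu,\mathbb M_0)\le\frac14$ for every fixed design.*

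*Proof.* Let $J$ be the least integer with $J4^J\ge B$. For $1\le k\le J$, split mass $4^{-k}$ equally between $\pm z_k$, where
$$z_k=c_0\min\{1,\sqrt{k4^k/B}\}.$$
Put the remaining mass at zero.

We have $\rho_B^{\rm fix}\le2z_k/c_0$ on $(4^{-k},4^{1-k}]$ for $k<J$, and on $(0,4^{1-J}]$ for $k=J$. Each interval has length at most $4\cdot4^{-k}$. Convexity gives the norm bound.

Condition on everything that precedes the first rating. The numbers of ratings $m_i$ are now fixed, with $\sum_im_i\le B$, and the offsets remain i.i.d. Call $k$ *large* for unit $i$ if $m_iz_k^2>k/6$. This implies $4^{-k}<6c_0^2m_i/B$, so the large indices have total mass at most $8c_0^2m_i/B$. Replacing all large offsets by zero changes the law by at most $8c_0^2$ in total variation.

For the remaining indices, $6m_iz_kz_l\le(k+l)/2$. Using $e^y-1\le ye^y$, the $\chi^2$ divergence of unit $i$'s ratings from their law under $\mathbb M_0$ is at most
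$$\sum_{k,l\text{ not large}}4^{-k-l}\big(e^{6m_iz_kz_l}-1\big)\le\frac{6c_0^2m_i}{B}\Big(\sum_{k\ge1}\sqrt k\,(\sqrt e/2)^k\Big)^2\le\frac{Cc_0^2m_i}{B}.$$
By independence, the joint $\chi^2$ divergence is at most $e^{Cc_0^2}-1$. The total variation is therefore at most $\frac14$ for small $c_0$. ∎

### C.4 Proof of Proposition 3.2

Let $\nu$ be uniform on $\pm a$, where $a=\{1+(m-1)B\}^{-1/4}/40$. Work under $\mathbb M_\nu$. Let $\tau_i$ be the posterior mean of $Z_i/a$, and let $n_i$ be the number of ratings of unit $i$ so far. A new rating changes the martingale $\tau_i$ by $a\xi(1-\tau_i^2)/(1+a\tau_i\xi)$, which has absolute value at most $5a$.

The potential $\sum_i(m-n_i)\tau_i^2$ starts at zero and stays nonnegative. Rating unit $i$ increases it by at most $25(m-1)a^2-\tau_i^2$ in conditional expectation. So the sum of $\tau_i^2$ over all requests, evaluated just before each request, has expectation at most $25(m-1)a^2B$.

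Given the past, a rating is Bernoulli$(\mu(W_i)+a\tau_i)$. Its KL divergence from the law under $\mathbb M_0$ is at most $\frac{16}3a^2\tau_i^2$. The chain rule gives
$${\rm KL}(\mathbb M_\nu\|\mathbb M_0)\le134(m-1)Ba^4<\tfrac18 .$$
Pinsker's inequality and Lemma C.1 yield $\mathbb E|I|\ge a\Delta/32$. ∎

### C.5 Proof of Theorem 3.1(b) and (c)

**Part (b).** The bound $\mathbb E|I|\ge c\|\rho_B^\star\|_\psi$ follows from Lemmas C.1–C.3 for designs seq and fix. For design one, it is Proposition 3.2 with $m=1$.

For the term $B^{-1/2}$, replace $\mu$ by $\mu+a$ with $a=1/(10\sqrt B)$. This shifts $\theta$ by $a$. The KL divergence between transcripts is at most $16Ba^2/3$, so their total variation is at most $\frac14$. At the original instance, $I$ therefore contains both $\theta$ and $\theta+a$ with probability at least $1-2\delta-\frac14\ge\frac14$. Taking the larger of the two bounds proves (b).

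**Part (c).** Take $Q=P$ nonatomic and binary ratings with $\mu=f$. This instance is regular and has $\varepsilon=0$. By (b), its expected length is at least $cR_\star(B)$.

For $\varepsilon_0>0$, let $\nu$ be uniform on $\pm\varepsilon_0/(40\Delta)$. Lemma C.1 gives $\mathbb M_\nu(|I|\ge\varepsilon_0/320)\ge\frac12$. Now apply the construction in its proof with $g=0$. Every resulting instance has $Q=P$ and $r=\zeta$, so $\varepsilon\le2\|\zeta\|_\psi\le\varepsilon_0$.

The average law of $I$ over these instances converges in total variation to its law under $\mathbb M_\nu$. One of them therefore has $\mathbb E|I|\ge\varepsilon_0/1000$. Taking the worse of this instance and the first proves (c). ∎

## D Proofs for Section 4

**Corollary 4.1.** By martingale convergence, $r-\mathbb E_P[r\mid S_k]\to0$ almost surely under $P$. These functions are bounded by 2. Dominated convergence gives $\mathbb E_P\psi(|r-\mathbb E_P[r\mid S_k]|/\lambda)\to0$ for every $\lambda>0$. Thus $\varepsilon\to0$, and Theorem 3.1(a) applies. ∎

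**Corollary 4.2.** As $B\to\infty$, $\sqrt B\rho_B^{\rm seq}(u)$ increases to $u^{-1/2}$. By monotone convergence, $\sqrt B\|\rho_B^{\rm seq}\|_\psi$ is bounded exactly when $\|u^{-1/2}\|_\psi<\infty$. A change of variables and convexity show that this is equivalent to $\int_1^\infty\psi(s)s^{-3}ds<\infty$.

Let $\varphi'$ be the right derivative, set to $+\infty$ beyond the domain where $\varphi$ is finite. Then $\psi(s)=\int_0^\infty(s-\varphi'(t))_+dt$. The integral $\int_1^\infty(s-\varphi'(t))_+s^{-3}ds$ is always at most 1. It equals $1/(2\varphi'(t))$ once $\varphi'(t)\ge1$, which holds for large $t$. By Tonelli's theorem, the condition is $\int^\infty dt/\varphi'(t)<\infty$. The inequalities $\varphi(t)/t\le\varphi'(t)\le\varphi(2t)/t$ finish the proof. ∎

**Table 1.** For $\Gamma\ge2$, the bound $\omega\le\Gamma$ is Assumption 2 with $\varphi(t)=t/2$ on $[0,\Gamma-1]$ and $\varphi=\infty$ elsewhere. Then $\psi(s)=(\Gamma-1)(s-\frac12)_+$. For a nonincreasing profile $\rho$, put
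$$A=\Gamma\int_0^{1/\Gamma}\rho(u)\,du=\min_{t\ge0}\{t+\Gamma\,\mathbb E(\rho-t)_+\}.$$
Choosing $t=\|\rho\|_\psi/2$ gives $A\le\frac52\|\rho\|_\psi$. The minimizing $t$ is at most $A$, so $\Gamma\,\mathbb E(\rho-A)_+\le A$ and $\|\rho\|_\psi\le2A$. Evaluating $A$ for the three profiles gives the first row.

For $\varphi(t)=t^q$, the norm is a multiple of the $L^p$ norm, where $p=q/(q-1)$. The profile equals 1 up to a point $u_0$, with $u_0=1/B$ for seq and $u_0\asymp\log B/B$ for fix. Direct integration gives three cases.

- If $p<2$, then $\int\rho^p\asymp B^{-p/2}$ for both designs.
- If $p=2$, then $\int\rho^2\asymp\log B/B$ for seq and $\log^2B/B$ for fix.
- If $p>2$, then $\int\rho^p\asymp u_0$.

Taking $p$th roots gives the remaining rows. ∎
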